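# Broadcast Rate Requires Encoders of Unbounded Degree in Unicast Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear codes do not always achieve the broadcast rate of a unicast index coding (UIC) instance. In the 36-user example of Sharififar, Sadeghi and Aboutorab, a quadratic encoder recovers the loss. We prove that no fixed degree does so in general. Our lower bounds hold for every zero-error code whose encoder has degree at most $d$, over any finite field, ring or abelian group, with any block length and arbitrary decoders. First, for every large $m$, we construct an instance with $m$ users that has a binary code of length $m^{o(1)}$, while for each fixed $d$ every code of degree $d$ has rate at least $m^{1-o(1)}$. Second, we show that degrees form an infinite hierarchy: over abelian groups, degree $2d$ beats degree $d$ by a power of $m$ on suitable instances. Third, for every $\varepsilon>0$, we construct a sequence of instances of broadcast rate at most $2+\varepsilon$ along which the best rate of degree $d$ tends to infinity for each fixed $d$. All the instances are explicit and have symmetric side information.

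## I. Introduction

In index coding [1], [2], a server broadcasts to $m$ users, each of whom wants one message and already holds some of the others. The broadcast rate is the least number of transmitted symbols per message symbol. An instance is unicast if every message is wanted by exactly one user.

Linear codes can miss this rate. Dougherty, Freiling and Zeger [3] proved the insufficiency of linear network coding. Their example was carried over to groupcast index coding in [4], and to the unicast capacity region in [5]. Sharififar, Sadeghi and Aboutorab [6] built a UIC instance with 36 users whose broadcast rate is missed by vector linear codes over every finite field. They later gave a counterpart in characteristic three [7].

Much larger gaps are known. Lubetzky and Stav [8] obtained a factor $m^{1-\varepsilon}$ against scalar linear codes over one fixed field, and a factor $m^{1/2-\varepsilon}$ against all fields at once. The second bound passes through the Shannon capacity, so it also applies to vector linear codes (see [10]). Blasiak, Kleinberg and Lubetzky [9] obtained a polynomial gap against vector linear codes using lexicographic products, and asked whether the gap can reach $m^{1-\varepsilon}$. Bukh and Cox [10] separated the vector linear rates of different characteristics by arbitrarily large factors. Passing to rings or modules does not help linear codes [11]. Whether a nonlinear code improves on all linear ones was recently shown to be undecidable [12].

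These results concern encoders of degree one. The optimal code in [6] has degree two: it is linear apart from a few products of pairs of bits. This suggests the following question.

**Question.** Is there a fixed $d$ such that encoders of degree $d$, over a well-chosen alphabet, achieve or at least approximate the broadcast rate of every UIC instance?

We show that the answer is no. Up to a factor $m^{o(1)}$, encoders of bounded degree can be as bad as uncoded transmission on instances of broadcast rate $m^{o(1)}$. Their rate is also not bounded by any function of the broadcast rate. Degree restrictions have been studied in secret sharing [13], but we know of no earlier separation of the broadcast rate from quadratic encoders over all fields.

### A. Summary of Contributions

1. We prove a gap of $m^{1-o(1)}$ between the broadcast rate and the rate of all codes of any fixed degree. For $d=1$, this gives the $m^{1-\varepsilon}$ gap asked about in [9]. We also show that degree $\Omega(\log m)$ can be necessary (Theorem 1).
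2. We prove that the degree hierarchy is infinite, with polynomial gaps (Theorem 2).
3. We prove that the rate of each fixed degree is unbounded on instances of broadcast rate at most $2+\varepsilon$ (Theorem 3). For symmetric side information, the threshold $2$ is sharp.

The main tool is an entropy inequality for maps of bounded degree (Lemma 3). It extends the product bound for the minranks of a graph and its complement [8, Claim 2.5], which rests on Haemers' argument [14]. Theorems 1 and 2 use variants of the Frankl–Wilson graphs [15], as in [16] and [8], joined in the manner of [6]. Theorem 3 also needs a multiscale argument, which turns a gap at large rate into a gap at bounded rate.

## II. System Model and Background

### A. Notation

Logarithms are binary unless a base is shown, and $[m]=\{1,\dots,m\}$. We write $\nu_p$ for the $p$-adic valuation, $H_2$ for the binary entropy function, and $\mathrm{dist}$ for the Hamming distance.

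For an abelian group $\mathcal X$, put $c\mathcal X=\{cx:x\in\mathcal X\}$ and $\mathcal X[2]=\{x:2x=0\}$. For a subgroup $\mathcal K\le\mathcal X$ and a set $S\subseteq[m]$, the subgroup $\mathcal K^S\le\mathcal X^m$ consists of the vectors that lie in $\mathcal K$ on $S$ and vanish elsewhere.

Given integers $v\ge2$ and $n\ge1$, let
$$V(j)=\sum_{i\le j}\binom ni(v-1)^i\le\big(1+n(v-1)\big)^j. \tag{1}$$
For $v=2$ and $j\le\alpha n$ with $\alpha\le1/2$, we also use the standard bound $V(j)\le2^{H_2(\alpha)n}$.

### B. System Model

User $i\in[m]$ wants $x_i$ and knows the messages indexed by $A_i\subseteq[m]\setminus\{i\}$. Its interfering set is $B_i=[m]\setminus(A_i\cup\{i\})$. The instance $\mathcal I=\{B_i,\ i\in[m]\}$ is *undirected* if $j\in B_i$ is equivalent to $i\in B_j$.

### C. General Index Code

**Definition 1 (Index code and broadcast rate).** Let $\mathcal X\ne\{0\}$ and $\mathcal Y$ be finite abelian groups. A map $\phi:\mathcal X^m\to\mathcal Y$ is an *index code* for $\mathcal I$ if, for every $i$, the message $x_i$ is a function of $\phi(x)$ and $x_{A_i}$ on all of $\mathcal X^m$. Its rate is $\log|\mathcal Y|/\log|\mathcal X|$. The *broadcast rate* $\beta(\mathcal I)$ is the infimum of these rates.

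Every finite set can be given an abelian group structure, so this is the usual broadcast rate. A *scalar binary code of length $r$* has $\mathcal X=\mathbb F_2$ and $\mathcal Y=\mathbb F_2^r$.

### D. Polynomial Index Code

**Definition 2 (Degree).** For $u\in\mathcal X^m$, let $\partial_u\phi(x)=\phi(x+u)-\phi(x)$. The code $\phi$ has *degree at most $d$* if $\partial_{u_0}\cdots\partial_{u_d}\phi=0$ for all $u_0,\dots,u_d$. We write $\beta_d(\mathcal I)$ for the infimum of the rates of such codes, over all $\mathcal X$ and $\mathcal Y$.

This is the standard functional degree of a map between abelian groups (see [17]). No condition is placed on the decoders.

If $\mathcal X=\mathbb F_q^t$, $\mathcal Y=\mathbb F_q^r$, and each coded symbol is a polynomial of total degree at most $d$, then the code has degree at most $d$. The same holds over any finite ring. Linear codes over fields, rings and modules have degree one. Every map between binary vector spaces is polynomial, so $\beta_d(\mathcal I)$ decreases to $\beta(\mathcal I)$ as $d\to\infty$ for each fixed instance.

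## III. Insufficiency of Bounded-Degree Coding for the UIC Problem

**Definition 3 (Two-way connection [6]).** The instance $\mathcal I\leftrightarrow\mathcal I'$ consists of the users of $\mathcal I$ and of $\mathcal I'$, with each user additionally knowing every message of the other subinstance.

This operation preserves undirectedness. If the messages of one subinstance are set to zero, a code for $\mathcal I\leftrightarrow\mathcal I'$ becomes a code for the other, with the same groups and no larger degree. Conversely, codes for the two subinstances with a common message group can be concatenated. If they also have a common broadcast group, they can be added.

**Theorem 1.**

*(a) There is an absolute constant $C$ with the following property. For every sufficiently large $m$, with $\ell=\sqrt{\log m\,\log\log m}$, some undirected instance $\mathcal I$ with $m$ users has a scalar binary code of length at most $2^{C\ell}$, and satisfies*
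$$\beta_d(\mathcal I)\ge m\,2^{-Cd\ell}\qquad\text{for all }d\ge1.$$

*(b) For every $\varepsilon>0$ there are $c>0$ and arbitrarily large undirected instances that have a scalar binary code of length at most $m^\varepsilon$, and satisfy $\beta_d\ge m^{1-\varepsilon}$ for all $d\le c\log m$.*

**Theorem 2.**

*(a) Fix a power of two $Q\ge2$. There are arbitrarily large undirected instances that have a scalar binary code of length $O(m^{1/(Q+1)})$ and degree at most $2^{Q^2}$, and satisfy $\beta_d=\Omega(m^{1-d/(Q+1)})$ for $1\le d\le Q$. For $Q=2$, the code is quadratic.*

*(b) Fix $d\ge1$. There are arbitrarily large undirected instances with $\beta_d/\beta_{2d}=\Omega(m^{1/(2d^2+d)})$.*

**Theorem 3.** *For every $\varepsilon>0$ there is a sequence of undirected instances, with $m\to\infty$ and $\beta\le2+\varepsilon$, that has the following property. For every $d\ge1$ there is $c=c(\varepsilon,d)>0$ such that all sufficiently large members of the sequence satisfy*
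$$\beta_d\ge2^{(\log m)^c}.$$

The proofs use three families of undirected subinstances. The first two depend on integers $v\ge2$ and $n$, and on a power $Q$ of a prime $p$ with $2\le Q\le n$. Put
$$k=\lfloor n/Q\rfloor,\qquad e=k\log_pQ+\nu_p(k!). \tag{2}$$
Sections IV and V establish the following properties.

- **Proposition 1.** The instance $\mathcal I_1(v,n,Q)$ has $v^n$ users and a scalar linear code of length $V(Q-1)$ over $\mathbb F_p$. Every code of degree at most $d$ for it satisfies
$$v^n\log|p^e\mathcal X|\le V(dk)\log|\mathcal Y|. \tag{3}$$

- **Proposition 2.** For $p=2$, the instance $\mathcal I_2(v,n,Q)$ has $v^n$ users and a code of degree at most $e+1$ with $\mathcal X=\mathbb F_2$ and $\mathcal Y=(\mathbb Z/2^{e+1})^{V(k)}$. Written in bits, this is a scalar binary code of length $(e+1)V(k)$ and degree at most $2^e$. Every code of degree at most $d$ for it satisfies
$$v^n\log|\mathcal X[2]|\le V(d(Q-1))\log|\mathcal Y|. \tag{4}$$

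- **Proposition 3.** Let $1/\varepsilon\ge1$ and $s\ge1/\varepsilon$ be powers of two. The instance $\mathcal I_3(p,s,\varepsilon)$ has at most $p^{9s^2}$ users and a linear code of rate $2+\varepsilon$ over $\mathbb F_p$. There is $c=c(p,\varepsilon,d)>0$ such that, for all large $s$, every code of degree at most $d$ with $p\nmid|\mathcal X|$ satisfies
$$\log|\mathcal X|\le2^{-s^c}\log|\mathcal Y|. \tag{5}$$

*Proof of Theorem 1.* (a) Let $Q\ge2$ be a power of two and $n=Q^2-1$. Then $k=Q-1$ and $1\le e<Q^2$. The instance
$$\mathcal I=\mathcal I_1(v,n,Q)\leftrightarrow\mathcal I_2(v,n,Q)$$
has $2v^n$ users. Padding the shorter code with zeros and adding gives a scalar binary code of length $(e+1)V(Q-1)$ and degree at most $2^e$.

Multiplication by $2^e$ on $\mathcal X$ is a composition of $e$ maps, each with kernel $\mathcal X[2]$. Hence
$$\log|\mathcal X|\le\log|2^e\mathcal X|+e\log|\mathcal X[2]|. \tag{6}$$
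Combining (3), (4) and (6) gives
$$\beta_d(\mathcal I)\ge\frac{v^n}{(e+1)\,V(d(Q-1))}. \tag{7}$$

Given $m$, take the largest power of two $Q$ with $2Q^{Q^2-1}\le m$, and set $v=\lfloor(m/2)^{1/n}\rfloor$. Then $Q\le v\le(2Q)^5$ and $\log m=\Theta(Q^2\log Q)$, so $Q\log Q=\Theta(\ell)$. By (1), $V(d(Q-1))\le(nv)^{dQ}=2^{O(d\ell)}$ for every $d\ge1$. Moreover,
$$v^n\ge\frac m2\,(1+1/v)^{-n}\ge\frac m2\exp(-Q).$$
Both claimed bounds follow. To reach exactly $m$ users, add users who know, and are known by, everyone. Their bits are added to the first coded bit.

(b) Choose $\alpha\in(0,1/2)$ with $H_2(\alpha)<\varepsilon$. For large $n$ and $p\in\{2,3\}$, choose a power $Q_p$ of $p$ in $(\alpha n/3,\alpha n]$. Consider $\mathcal I_1(2,n,Q_2)\leftrightarrow\mathcal I_1(2,n,Q_3)$, which has $m=2^{n+1}$ users.

In the second subinstance, regard message bits as elements of $\mathbb F_3$ and write each coded symbol with two bits. This gives a scalar binary code of length at most $2\cdot2^{H_2(\alpha)n}$ for the whole instance.

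If $d\le\alpha^2n/3$, then $dk\le\alpha n$ in both subinstances. The group $p^e\mathcal X$ in (3) contains the odd-order part of $\mathcal X$ when $p=2$, and the $2$-part when $p=3$. Adding the two inequalities gives $\beta_d\ge2^{(1-H_2(\alpha))n-1}$, as required. ∎

*Proof of Theorem 2.* (a) Use the instance in (7), with $Q$ fixed and $v\to\infty$. Then $V(j)=O(v^j)$ and $v^{Q-1}=\Theta(m^{1/(Q+1)})$, which gives both bounds. For $Q=2$ we have $e=1$.

(b) Choose a power of two $Q$ with $d+1\le Q\le2d$. For an integer $u\to\infty$, put $v=u^{Q-1}$ and
$$\mathcal I=\mathcal I_1(u^d,Q^2-1,Q)\leftrightarrow\mathcal I_2(v,2d+1,2).$$
The first subinstance has a binary linear code of length $O(v^d)$. In the second, $k=d$ and $e=d+\nu_2(d!)\le2d-1$, so it has a code of degree at most $2d$ and rate $O(v^d)$. Concatenation gives $\beta_{2d}(\mathcal I)=O(v^d)$.

Let $e_1$ be the exponent (2) of the first subinstance. It depends only on $d$. For a code of degree at most $d$, inequalities (3) and (4) give
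$$\log|2^{e_1}\mathcal X|=O\big(v^{-d(Q+1-d)}\big)\log|\mathcal Y|,\qquad \log|\mathcal X[2]|=O\big(v^{-d-1}\big)\log|\mathcal Y|.$$
Since $d(Q+1-d)\ge d+1$, inequality (6) yields $\beta_d(\mathcal I)=\Omega(v^{d+1})$. Finally, $m=v^{d(Q+1)}+v^{2d+1}\le2v^{2d^2+d}$. ∎

*Proof of Theorem 3.* Decrease $\varepsilon$ so that $1/\varepsilon\ge1$ is a power of two. Let $\mathcal I=\mathcal I_3(2,s,\varepsilon)\leftrightarrow\mathcal I_3(3,s,\varepsilon)$, where $s$ runs through large powers of two.

Suppose each message takes $q$ values. Repeating either linear code $\lceil\log_p(q)/s\rceil$ times serves its subinstance with $O(q^{2+\varepsilon})$ codewords, as $q\to\infty$. Number both sets of codewords by residues modulo the larger cardinality, and send the sum. This shows that $\beta(\mathcal I)\le2+\varepsilon$.

Now take a code of degree at most $d$. Restrict the messages of the first subinstance to the odd-order part of $\mathcal X$, and those of the second to the $2$-part. Adding the two inequalities (5) gives $\beta_d(\mathcal I)\ge2^{s^c-1}$ for some $c>0$ and all large $s$. Since $\log m=O(s^2)$, the theorem follows. ∎

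**Remark 1.** One cannot take $\varepsilon=0$ in Theorem 3. If the interference graph of an undirected instance contains an odd cycle, it contains an induced one, and then $\beta>2$ by [18]. Otherwise it is bipartite, and one or two sums of messages form an optimal linear code.

### A. Prerequisite Material for the Proofs of Propositions 1–3

Fix an index code $\phi:\mathcal X^m\to\mathcal Y$, and let $Z$ be uniform on $\mathcal X^m$. For subgroups $U,T\le\mathcal X^m$, define
$$h(U)=H(\phi(Z)\mid Z+U),\qquad h(U\mid T)=h(U+T)-h(T).$$
Thus $h(U)$ is the average entropy of $\phi$ on a coset of $U$.

**Lemma 1.**

*(a) The quantity $h(U\mid T)$ is nonnegative, nondecreasing in $U$ and nonincreasing in $T$. It vanishes if $U\le T$.*

*(b) For all subgroups $U,U',T$,*
$$h(U+U'\mid T)\le h(U\mid T)+h(U'\mid T),\qquad h(U\mid T)\le h(U\mid U')+h(U'\mid T).$$

*(c) For every user $i$ and subgroup $\mathcal K\le\mathcal X$, we have $h(\mathcal K^{\{i\}}\mid\mathcal X^{B_i})=\log|\mathcal K|$.*

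*Proof.* The function $h$ is nondecreasing, because a coset of a smaller subgroup determines the coset of a larger one. Put
$$\tilde h(U)=H(\phi(Z),Z+U)=h(U)+\log\big(|\mathcal X|^m/|U|\big).$$
The cosets $Z+U$ and $Z+T$ together determine $Z+(U\cap T)$, and each determines $Z+(U+T)$. Hence $\tilde h$ is submodular. Since $|U||T|=|U\cap T||U+T|$, we obtain
$$h(U)+h(T)\ge h(U\cap T)+h(U+T).$$
For $T\le T'$, apply this to $U+T$ and $T'$, whose intersection contains $T$. It gives $h(U\mid T)\ge h(U\mid T')$. The rest of (a) is immediate.

Both parts of (b) follow from (a) and the identity
$$h(U+U'\mid T)=h(U\mid U'+T)+h(U'\mid T).$$

For (c), let $U=\mathcal K^{\{i\}}$ and $T=\mathcal X^{B_i}$. The coset $Z+(U+T)$ determines $Z_{A_i}$. Together with $\phi(Z)$, it therefore determines $Z_i$, and hence $Z+T$. So $\tilde h(U+T)=\tilde h(T)$, which is the claim. ∎

**Definition 4 (Order).** Let $W\subseteq\{0,\dots,v-1\}^n$. A function from $W$ to an abelian group has *order at most $j$* if it is a sum of functions that each depend on at most $j$ coordinates.

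**Lemma 2.**

*(a) Every function of order at most $j$ is a combination, with coefficients in its target group, of the $V(j)$ monomials $\prod_{l\in S}\mathbf 1[w_l=c_l]$ with $|S|\le j$ and all $c_l\ne0$.*

*(b) If $\phi$ has degree at most $d$ and $u:W\to\mathcal X^m$ has order at most $j$, then $w\mapsto\phi(z+u(w))$ has order at most $dj$ for every $z$.*

*(c) Let $P$ be an integer-valued polynomial of degree at most $j$. Let $y(w)=\sum_l\chi_l(w_l)$, where each $\chi_l$ takes values in $\{0,1\}$. Then $P(y(w))$ has order at most $j$ as a function into $\mathbb Z$.*

*Proof.* For (a), expand each summand in indicator functions and substitute $\mathbf 1[w_l=0]=1-\sum_{c\ne0}\mathbf 1[w_l=c]$.

For (b), write $u=\sum_iu_i$, where each $u_i$ depends on at most $j$ coordinates. Difference operators commute, and translation by $a$ is the operator $1+\partial_a$. Therefore
$$\phi(z+u(w))=\sum_{|S|\le d}\Big(\prod_{i\in S}\partial_{u_i(w)}\Big)\phi(z).$$
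Each term depends on at most $dj$ coordinates of $w$.

For (c), the polynomial $P(y)$ is an integer combination of $\binom yi$ with $i\le j$, and $\binom{y(w)}i=\sum_{|S|=i}\prod_{l\in S}\chi_l(w_l)$. ∎

The next lemma is the only place where the degree enters our lower bounds.

**Lemma 3.** *Let $\phi$ have degree at most $d$. Let $M$ be an integer matrix indexed by $W\times W$, each of whose columns $M(\cdot,w')$ has order at most $j$. Let $U_w,T_w\le\mathcal X^m$, for $w\in W$, be subgroups such that*
$$M(w,w')\,U_{w'}\le T_w\qquad\text{whenever }w'\ne w.$$
*Then*
$$\sum_{w\in W}h\big(M(w,w)U_w\mid T_w\big)\le V(dj)\log|\mathcal Y|. \tag{8}$$

*Proof.* Choose $X_w$ uniformly from $U_w$, independently of each other and of $Z$. Put
$$Y_w=\phi\Big(Z+\sum_{w'}M(w,w')X_{w'}\Big).$$
By Lemma 2(b), the function $w\mapsto Y_w$ always has order at most $dj$. By Lemma 2(a), the whole table $Y=(Y_w)_{w\in W}$ takes at most $|\mathcal Y|^{V(dj)}$ values. Independence of the $X_w$ then gives
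$$\sum_wI(X_w;Y_w\mid Z)\le I\big((X_w)_w;Y\mid Z\big)\le V(dj)\log|\mathcal Y|.$$

Fix $w$. The sum $\sum_{w'\ne w}M(w,w')X_{w'}$ is independent of $(Z,X_w)$ and uniform on the subgroup
$$T'_w=\sum_{w'\ne w}M(w,w')U_{w'}\le T_w.$$
Since $Z$ is uniform, it follows that
$$H(Y_w\mid Z)=h\big(M(w,w)U_w+T'_w\big),\qquad H(Y_w\mid Z,X_w)=h(T'_w).$$
Hence $I(X_w;Y_w\mid Z)=h(M(w,w)U_w\mid T'_w)$. By Lemma 1(a), this is at least $h(M(w,w)U_w\mid T_w)$. ∎

**Lemma 4.** *Let $Q\ge2$ be a power of a prime $p$. Let $k\ge0$, and put $e=k\log_pQ+\nu_p(k!)$. The polynomials*
$$R(y)=\binom{y-1}{Q-1},\qquad P(y)=\frac{p^{\nu_p(k!)}}{k!}\prod_{i=1}^k(iQ-y)$$
*are integer-valued. For integers $y\ge0$, we have $R(y)\equiv\mathbf 1[Q\mid y]\pmod p$. Moreover, $P(0)=p^e$, and $P$ vanishes at $Q,2Q,\dots,kQ$.*

*Proof.* The claim for $R$ is Lucas' theorem when $y\ge1$, and $R(0)=(-1)^{Q-1}\equiv1\pmod p$.

For a prime $p'\ne p$ and $a\ge1$, at least $\lfloor k/p'^a\rfloor$ of the $k$ integers $iQ-y$ are divisible by $p'^a$. Their product is therefore divisible by $p'^{\nu_{p'}(k!)}$. So $P$ is integer-valued, and its stated values follow by substitution. ∎

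## IV. The Index Coding Instances $\mathcal I_1$ and $\mathcal I_2$

Both instances have user set $W=\{0,\dots,v-1\}^n$. Their interfering sets are
$$\mathcal I_1(v,n,Q):\quad B_w=\{w':Q\nmid\mathrm{dist}(w,w')\},$$
$$\mathcal I_2(v,n,Q):\quad B_w=\{w'\ne w:Q\mid\mathrm{dist}(w,w')\}.$$
With $k,e$ as in (2), put $M_R(w,w')=R(\mathrm{dist}(w,w'))$ and $M_P(w,w')=P(\mathrm{dist}(w,w'))$. By Lemma 2(c), their columns have order at most $Q-1$ and $k$, respectively. Each matrix supplies the code for one instance and the converse for the other.

Both codes use the following observation. If the columns of an integer matrix $M$ have order at most $j$, expand them as $M(w,w')=\sum_\mu c_{\mu,w'}\,\mu(w)$ in the monomials of Lemma 2(a). Then, modulo any integer, the $V(j)$ sums
$$y_\mu=\sum_{w'}c_{\mu,w'}\,x_{w'} \tag{9}$$
determine every entry of $Mx$.

**Proposition 1.** *The instance $\mathcal I_1(v,n,Q)$ has a scalar linear code of length $V(Q-1)$ over $\mathbb F_p$. Every code of degree at most $d$ for it satisfies (3).*

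*Proof.* Send (9) for $M_R$, modulo $p$. By Lemma 4, user $w$ obtains $x_w+\sum_{w'\in A_w}x_{w'}$ and decodes.

For the converse, apply Lemma 3 with $M=M_P$, $U_w=\mathcal X^{\{w\}}$ and $T_w=\mathcal X^{B_w}$. Its hypothesis holds because $M_P(w,w')=0$ for $w'\in A_w$. By Lemma 1(c), each term on the left of (8) equals $\log|p^e\mathcal X|$. ∎

**Proposition 2.** *Let $p=2$. The instance $\mathcal I_2(v,n,Q)$ has a code of degree at most $e+1$ with $\mathcal X=\mathbb F_2$ and $\mathcal Y=(\mathbb Z/2^{e+1})^{V(k)}$. The $(e+1)V(k)$ binary digits of its output have degree at most $2^e$ over $\mathbb F_2$. Every code of degree at most $d$ for this instance satisfies (4).*

*Proof.* Regard the message bits as the integers $0$ and $1$, and send (9) for $M_P$, modulo $2^{e+1}$. Since $M_P(w,w')=0$ for $w'\in B_w$, user $w$ obtains $2^ex_w$ plus known terms. This determines $x_w$.

Let $\iota:\mathbb F_2\to\mathbb Z/2^{e+1}$ send $0$ to $0$ and $1$ to $1$. For $i\ge1$, we have $\partial_1^i\iota=(-2)^{i-1}(1-2\iota)$, which vanishes when $i=e+2$. Each coded symbol is an integer combination of the $\iota(x_w)$, so the encoder has degree at most $e+1$.

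For the binary digits, choose nonnegative representatives of the coefficients in (9). Then $y_\mu$ is a sum of message bits, with repetitions. By Lucas' theorem, its digit of weight $2^i$ is $\binom{y_\mu}{2^i}\bmod2$. This is an elementary symmetric polynomial of degree $2^i\le2^e$ in those bits.

For the converse, apply Lemma 3 with $M=M_R$, $U_w=\mathcal X[2]^{\{w\}}$ and $T_w=\mathcal X^{B_w}$. If $w'\in A_w$, then $M_R(w,w')$ is even and annihilates $U_{w'}$. The diagonal entries are odd, so each term on the left of (8) equals $\log|\mathcal X[2]|$. ∎

**Remark 2.** For $e=1$, the nonlinear coded bits are the carry bits of sums modulo $4$. The same device underlies the nonlinear codes of [3] and [6].

## V. The Index Coding Instance $\mathcal I_3$

Let $1/\varepsilon\ge1$ and $s\ge1/\varepsilon$ be powers of two, and put $N=(2+\varepsilon)s$. A *projection* is an $N\times N$ matrix $f$ over $\mathbb F_p$ with $f^2=f$. We write $f\le g$ if $fg=gf=f$. This is a partial order. We call $f$ and $g$ *orthogonal* if $fg=gf=0$.

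The users of $\mathcal I_3(p,s,\varepsilon)$ are the projections $\pi$ of rank $s$, and
$$B_\pi=\{\pi':\pi\pi'=\pi'\pi=0\}.$$
There are at most $p^{N^2}\le p^{9s^2}$ users. This instance is a matrix analogue of the orthogonality graphs used in [18] to separate the broadcast rate from the fractional clique cover number.

**Proposition 3.** *The instance $\mathcal I_3(p,s,\varepsilon)$ has a linear code of rate $2+\varepsilon$ over $\mathbb F_p$. For every $d\ge1$ there is $c=c(p,\varepsilon,d)>0$ such that, for all sufficiently large $s$, every code of degree at most $d$ with $p\nmid|\mathcal X|$ satisfies (5).*

For the code, identify the message of user $\pi$ with a vector $x_\pi\in\operatorname{im}\pi$, and send $\sum_\pi x_\pi\in\mathbb F_p^N$. Applying $\pi$ preserves $x_\pi$ and removes every interfering message. The rate is $N/s=2+\varepsilon$.

The rest of this section proves the converse. Fix a code of degree at most $d$ with $p\nmid|\mathcal X|$. For any projection $f$, let $U(f)$ be the subgroup of message vectors supported on the users $\pi\le f$. Thus $f\le g$ implies $U(f)\le U(g)$. Define
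$$\delta(f,g)=\frac{1}{\log|\mathcal Y|}\;\mathbb E_\gamma\,h\big(U(\gamma f\gamma^{-1})\mid U(\gamma g\gamma^{-1})\big),$$
where $\gamma$ is uniform in $\mathrm{GL}_N(\mathbb F_p)$. For a user $\pi$, we have $U(\pi)=\mathcal X^{\{\pi\}}$ and $U(1-\pi)=\mathcal X^{B_\pi}$. Lemma 1(c) gives
$$\delta(\pi,1-\pi)=\log|\mathcal X|/\log|\mathcal Y|. \tag{10}$$

From now on, a *pair* means two commuting projections $(f,g)$. Its *excess* is $j=\operatorname{rank}f(1-g)$, and its *gap* is $G=\operatorname{rank}g-\operatorname{rank}f$. A pair of excess zero has $f\le g$, and hence $\delta(f,g)=0$.

Given a pair, put $f_0=fg$ and $\sigma=f(1-g)+(1-f)g$. These projections are orthogonal to each other, and $\sigma$ has rank $G+2j$. By simultaneous diagonalization, a pair is determined up to conjugation by the ranks of $fg$, $f(1-g)$ and $(1-f)g$. Therefore
$$\delta(f_0+\rho,\ f_0+\sigma-\rho)=\delta(f,g)\qquad\text{for every projection }\rho\le\sigma\text{ of rank }j. \tag{11}$$

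The pair in (10) has $G/j=\varepsilon$. Lemma 5 bounds $\delta$ when $G/j$ is very large. Lemma 6 reduces the bound for a given ratio $G/j$ to the bound for a slightly larger ratio.

**Lemma 5.** *Let $Q$ be the least power of $p$ with $Q\ge4d$, and let $n\ge1$. If a pair has excess $j\ge1$ and gap $G\ge(n+1)^{Q-1}j$, then $\delta(f,g)\le2^{-n/6}$.*

*Proof.* Take $W=\{0,1\}^n$ and $k=\lfloor n/Q\rfloor$, and define $M_R,M_P$ as in Section IV. Modulo $p$, the matrix $M_R$ has unit diagonal and rank
$$r\le V(Q-1)\le(n+1)^{Q-1}.$$
Factor it as $M_R(w,w')=a_w^Tb_{w'}$, with $a_w,b_{w'}\in\mathbb F_p^r$. Each $b_wa_w^T$ is idempotent of rank one. Two of these matrices are orthogonal when $Q\nmid\mathrm{dist}(w,w')$.

Since $rj\le\operatorname{rank}\sigma$, we can let the matrices $(b_wa_w^T)\otimes I_j$ act on a fixed subspace of $\operatorname{im}\sigma$. Extend them by zero on a fixed complement in $\operatorname{im}\sigma$ and on $\ker\sigma$. We obtain projections $\rho_w\le\sigma$ of rank $j$ such that
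$$f_0+\rho_{w'}\le f_0+\sigma-\rho_w\qquad\text{whenever }Q\nmid\mathrm{dist}(w,w').$$
For every other $w'\ne w$, we have $M_P(w,w')=0$.

Lemma 3 thus applies with $M=M_P$, $U_w=U(f_0+\rho_w)$ and $T_w=U(f_0+\sigma-\rho_w)$. The diagonal entries of $M_P$ are powers of $p$, so they map $U_w$ onto itself. The same argument applies after conjugating all the projections by any $\gamma$. Averaging over $\gamma$ and using (11) gives
$$2^n\delta(f,g)\le V(dk)\le2^{H_2(1/4)n}\le2^{5n/6}.\qquad∎$$

The next lemma uses a low-degree matrix supported on the diagonal and the edges of a generalized Kneser graph. Such matrices appear in the minrank bounds of [19], [20]. Put $\theta=1/(4d)$.

**Lemma 6.** *Let a pair have excess $j=a\kappa$ and gap $G=b\kappa$, where $a,b,\kappa$ are positive integers, and put $y=G/j$. Let $\delta'$ be an upper bound on $\delta$ over all pairs whose excess and gap are multiples of $\kappa$, with excess at most $(1-2\theta)j$ and gap at least $(1-\theta)G$. Then*
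$$\delta(f,g)\le(1+1/y)(1+y)^{-a/2}+2^{(4d+3)a}\,\delta'. \tag{12}$$

*Proof.* Put $n=2a+b$, and split $\sigma$ into mutually orthogonal projections $\sigma_1,\dots,\sigma_n$ of rank $\kappa$. For $S\subseteq[n]$, let $f_S=f_0+\sum_{i\in S}\sigma_i$. By (11), $\delta(f_S,f_{S^c})=\delta(f,g)$ whenever $|S|=a$.

***Step 1: Applying the entropy inequality.*** Let $W\subseteq\{0,1\}^n$ consist of the $a$-subsets of $[n]$. Put $k=\lfloor2\theta a\rfloor$ and
$$M(S,S')=\binom{|S\cap S'|-a+k}{k},$$
where the binomial coefficient is read as a polynomial in its upper argument. By Lemma 2(c), the columns of $M$ have order at most $k$. Its diagonal entries are $1$, and it vanishes when $a-k\le|S\cap S'|\le a-1$.

Call $S'\in W$ *far from* $S$ if $|S\cap S'|\le a-k-1$. Let $T_S$ be the sum of the subgroups $U(f_{S'})$ over all $S'$ far from $S$. Lemma 3 applies with $U_S=U(f_S)$.

For $1\le i\le a$, we have $\binom n{i-1}/\binom ni\le a/(n-a)=1/(1+y)$. Since $dk\le a/2$, inequality (8) gives
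$$\frac{\mathbb E_S\,h(U(f_S)\mid T_S)}{\log|\mathcal Y|}\le\frac{V(dk)}{\binom na}\le\sum_{i\ge a/2}(1+y)^{-i}\le(1+1/y)(1+y)^{-a/2}. \tag{13}$$

***Step 2: Covering the far sets.*** Fix $S\in W$, and put $\xi=1+\lfloor\theta y\rfloor$. Partition $S^c$ into $\lceil(a+b)/\xi\rceil$ blocks, each of size at most $\xi$. The number of blocks is at most
$$1+a+\frac{b}{\theta y}\le(4d+2)a.$$
For $S'$ far from $S$, let $\widehat{S'}$ be the union of $S\cap S'$ and all blocks that meet $S'$. Then $S'\subseteq\widehat{S'}$, and at most $2^{(4d+3)a}$ distinct sets $\widehat{S'}$ occur.

We have $|\widehat{S'}|\le a\xi\le a+\theta b$. The pair $(f_{\widehat{S'}},f_{S^c})$ therefore has
$$\text{excess }\ |S\cap S'|\,\kappa\le(1-2\theta)j,\qquad\text{gap }\ \big(a+b-|\widehat{S'}|\big)\kappa\ge(1-\theta)G.$$
So its value of $\delta$ is at most $\delta'$.

***Step 3: Combining the bounds.*** The group $T_S$ lies in the sum of the groups $U(f_{\widehat{S'}})$. By Lemma 1(a) and (b),
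$$h\big(U(f_S)\mid U(f_{S^c})\big)\le h\big(U(f_S)\mid T_S\big)+\sum h\big(U(f_{\widehat{S'}})\mid U(f_{S^c})\big),$$
where the sum runs over the distinct sets $\widehat{S'}$. This inequality and (13) remain valid when all the projections are conjugated by $\gamma$. Averaging over $S$ and $\gamma$ proves (12). ∎

The multiplier of $\delta'$ in (12) does not depend on $y$, whereas the first term improves as $y$ grows. This lets us iterate the lemma while $a$ grows only polynomially in the number of steps.

*Proof of the converse in Proposition 3.* All constants below depend only on $p,\varepsilon,d$.

***Step 1: Scales.*** For $i\ge0$, put
$$s_i=s(1-2\theta)^i,\qquad G_i=\varepsilon s(1-\theta)^i,\qquad y_i=G_i/s_i\ge\varepsilon(1+\theta)^i.$$
Choose $\eta>0$ such that $\log(1+y_i)\ge4\eta(i+1)$ for all $i\ge0$. Put $C_0=4(4d+3)$, and fix an integer $\tau\ge C_0/\eta$.

Let $L\ge1/\varepsilon$ be a large integer, and put $a_i=L(i+1)^\tau$. With $Q$ as in Lemma 5, let $J$ be the least index such that $y_J\ge(L^2+1)^{Q-1}$. Then $J=O(\log L)$. So there is a constant $K$ such that, for all large $L$,
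$$a_J(1-2\theta)^{-J-1}\le L^K.$$
We take $L=\lfloor s^{1/K}\rfloor$, which ensures $s_{J+1}\ge a_J$.

For $0\le i\le J$, let $\kappa_i$ be the largest power of two not exceeding $s_{i+1}/a_i$. Each $\kappa_i$ is a positive integer, and $\kappa_{i+1}$ divides $\kappa_i$.

Say that a pair is at *level $i$* if its excess and gap are multiples of $\kappa_i$, its excess is at most $s_i$, and its gap is at least $G_i$. Let $\Delta_i$ be the maximum of $\delta$ over the pairs at level $i$. Since $\kappa_0\le s/L\le\varepsilon s$, the number $\kappa_0$ divides both $s$ and $\varepsilon s$. So $(\pi,1-\pi)$ is at level $0$, and (10) gives
$$\log|\mathcal X|/\log|\mathcal Y|\le\Delta_0. \tag{14}$$

***Step 2: The recursion.*** Take a pair at level $i<J$, with excess $j$. If $j\le s_{i+1}$, the pair is also at level $i+1$. Otherwise the integer $a=j/\kappa_i$ satisfies
$$a_i\le a\le\frac{2a_i}{1-2\theta}\le4a_i.$$
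In that case Lemma 6 applies with $\kappa=\kappa_i$, $y\ge y_i\ge\varepsilon$ and $\delta'=\Delta_{i+1}$. The two cases together give
$$\Delta_i\le(1+1/\varepsilon)\,2^{-2\eta L(i+1)^{\tau+1}}+2^{C_0L(i+1)^\tau}\Delta_{i+1}. \tag{15}$$
At the last level, Lemma 5 with $n=L^2$ gives $\Delta_J\le2^{-L^2/6}$.

***Step 3: Summation.*** By the choice of $\tau$,
$$C_0\sum_{l=0}^{i-1}(l+1)^\tau\le\frac{C_0(i+1)^{\tau+1}}{\tau+1}\le\eta(i+1)^{\tau+1}.$$
Iterating (15) therefore yields
$$\Delta_0\le(1+1/\varepsilon)\sum_{i\ge0}2^{-\eta L(i+1)^{\tau+1}}+2^{\eta L(J+1)^{\tau+1}-L^2/6}.$$
The first term is $O(2^{-\eta L})$. Since $J=O(\log L)$, the second is at most $2^{-L^2/7}$ for large $L$. Thus $\Delta_0\le2^{-s^{1/(2K)}}$ for all large $s$. Together with (14), this proves (5). ∎

**Remark 3.** Taking $d=1$ in Proposition 3 shows how strongly the linear rate can depend on the field. It can be at most $2+\varepsilon$ over $\mathbb F_p$ while being arbitrarily large over all finite fields of the other characteristics at once.

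## VI. Concluding Remarks

A quadratic encoder achieves the broadcast rate of the instance in [6], but no fixed degree does so for all UIC instances. For each fixed degree, the loss can be a factor $m^{1-o(1)}$, and it remains unbounded when the broadcast rate is at most $2+\varepsilon$. Changing the abelian group, increasing the block length or allowing arbitrary decoders does not remove it.

Our instances must grow with $d$, and we have not shown that a single instance satisfies $\beta_d>\beta$ for every $d$. We also leave open whether degree $d+1$ beats degree $d$ for every $d$. Finally, it remains to be seen whether approximating the broadcast rate within a constant factor can require degree polynomial in $m$.
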